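\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\textbf{A short convergence proof for the half-space projection method
for variational inequalities over a fixed point set in Euclidean space}}
\author{Claude}
\date{Autonomous unpublished manuscript}
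\maketitle

\begin{abstract}
We consider the variational inequality problem VIP$(\F,\Fix(T))$, where
$T:\R^n\to\R^n$ is a cutter and $\F:\R^n\to\R^n$ is continuous and strongly
monotone near $\Fix(T)$. Cegielski, Gibali, Reich and Zalas proved that an
algorithm based on relaxed projections onto half-spaces converges to its
solution. We give a short, self-contained proof of their theorem under the same
hypotheses. After weighting the error by the partial sums of the step sizes, we
obtain feasibility, optimality and convergence of the whole sequence from a
single passage to the limit. An application to hierarchical optimization is
included.
\end{abstract}

\section{Introduction}

Given an operator $\F:\R^n\to\R^n$ and a nonempty, closed and convex set
$S\subseteq\R^n$, the variational inequality problem VIP$(\F,S)$ asks for
$x^*\in S$ with
\begin{equation}
\langle\F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in S;
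\end{equation}
see Facchinei and Pang \cite{FP} for the general theory. Since projecting onto
$S$ can be expensive, Fukushima \cite{F86} proposed projecting onto half-spaces
which contain $S$. Censor and Gibali \cite{CG} widened the choice of these
half-spaces. Cegielski, Gibali, Reich and Zalas \cite{CGRZ} then built them
from a cutter $T$ with fixed point set $S$, and proved that the resulting
algorithm converges \cite[Theorem 4.5]{CGRZ}. Their theorem requires neither
Lipschitz continuity of $\F$ nor square summability of the step sizes $\rho_k$.

Once the iterates $x^k$ are known to be bounded, the proof in \cite{CGRZ} has
four stages. It first shows that $\dist(x^k,S)\to0$, by means of
quasi-shrinking operators and a recursion lemma of Yamada and Ogura \cite{YO}.
It then shows, in turn, that $x^{k+1}-x^k\to0$, that a subsequence converges to
$x^*$, and that the whole sequence does. Gibali, Reich and Zalas extended the
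method to sequences of cutters (\cite{GRZ15}, for which we rely on the account
in \cite[Section 1]{GRZ17}). The Hilbert space versions in
\cite{GRZ17,CGRZ19} assume that $\F$ is Lipschitz continuous, and rest on a
convergence theorem of Cegielski and Zalas \cite{CZ} for the hybrid steepest
descent method.

A common way of shortening such proofs, due to Maing\'{e} \cite{M08}, is to
examine the steps at which the error $a_k:=\|x^k-x^*\|^2$ increases. There may
be only finitely many such steps, so a second case has to be treated, and it is
there that $\sum_k\rho_k=\infty$ is used. The lemmas of Saejung and Yotkaew
\cite{SY} and of He and Yang \cite{HY} package the two cases; see
\cite[Lemma 3.1]{BGBS} for a recent lemma with a similar purpose.

In this paper we examine instead the steps at which
\begin{equation}
(\rho_0+\dots+\rho_{k-1})(a_k-\delta)\label{eq:weight}
\end{equation}
increases. If $0<\delta<\limsup_k a_k$, then this quantity is unbounded above,
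so there is no second case. Moreover, at these steps $a_k$ decreases by at most
$o(\rho_k)$, which forces feasibility and optimality at once. This one argument
replaces all four stages above, and it uses no auxiliary convergence theorem or
lemma on real sequences. Weighting by partial sums is an old device, familiar
from the Stolz--Ces\`{a}ro theorem. Our contribution is to combine it with
Maing\'{e}'s idea in the form (\ref{eq:weight}). The two preparatory lemmas are
known, and we prove them in full.

Section \ref{sec:pre} fixes the terminology, and Section \ref{sec:alg} states
the algorithm and the hypotheses of \cite{CGRZ}. The convergence proof is in
Section \ref{sec:con}. Section \ref{sec:app} contains the application, and the
Appendix recalls why the problem has a solution.

\section{Preliminaries\label{sec:pre}}

We write $P_C$ for the metric projection onto a nonempty, closed and convex set
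$C\subseteq\R^n$. A point $y\in C$ equals $P_C(x)$ if and only if
\begin{equation}
\langle u-y,x-y\rangle\le0\quad\text{for all }u\in C.\label{eq:proj}
\end{equation}
In particular, $y$ is the projection of $x$ onto
\[
H(x,y):=\{u\in\R^n\mid\langle u-y,x-y\rangle\le0\}.
\]

\begin{definition}\rm
Let $T:\R^n\to\R^n$ have a nonempty fixed point set $\Fix(T)$.
\begin{itemize}
\item[(i)] $T$ is a \texttt{cutter} if $\Fix(T)\subseteq H(x,T(x))$ for every
$x\in\R^n$.
\item[(ii)] $I-T$ is \texttt{closed at} $0$ if $u^k\to u$ and $u^k-T(u^k)\to0$
together imply $u\in\Fix(T)$.
\end{itemize}
\end{definition}

Since $x\in H(x,T(x))$ only when $x=T(x)$, the fixed point set of a cutter is
the intersection of the sets $H(x,T(x))$. It is therefore closed and convex.

The following fact is classical \cite[Theorem 2.3.3]{FP} and is taken as known
in \cite{CGRZ}. A proof is given in the Appendix.

\begin{proposition}\label{prop:ex}
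Let $S\subseteq\R^n$ be nonempty, closed and convex. Let $\F$ be continuous on
$S$ and $\alpha$-strongly monotone on $S$ for some $\alpha>0$, that is,
$\langle\F(x)-\F(y),x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y\in S$. Then
{\rm VIP}$(\F,S)$ has exactly one solution.
\end{proposition}

\section{The algorithm\label{sec:alg}}

Fix an operator $\F:\R^n\to\R^n$ and a cutter $T:\R^n\to\R^n$. Put $S:=\Fix(T)$
and $S_\varepsilon:=\{x\in\R^n\mid\dist(x,S)\le\varepsilon\}$. The four
hypotheses below are those of \cite{CGRZ}, with the same numbering.

\begin{condition}\label{con:a}\rm
There is $\varepsilon>0$ such that $\F$ is continuous on $S_\varepsilon$.
\end{condition}

\begin{condition}\label{con:b}\rm
There are $\varepsilon,\alpha>0$ such that $\F$ is $\alpha$-strongly monotone
on $S_\varepsilon$.
\end{condition}

\begin{condition}\label{con:c}\rm
There are $q\in S$, $\beta>0$ and a bounded set $E\subseteq\R^n$ such that
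$\langle\F(x),x-q\rangle\ge\beta\|\F(x)\|$ whenever $x\notin E$.
\end{condition}

\begin{condition}\label{con:d}\rm
The operator $I-T$ is closed at $0$.
\end{condition}

Under the first two conditions, VIP$(\F,S)$ has a unique solution $x^*$, and
\begin{equation}
\langle\F(x),x-x^*\rangle>0\quad\text{for all }x\in S\setminus\{x^*\},
\label{eq:pos}
\end{equation}
because the left-hand side is at least
$\langle\F(x^*),x-x^*\rangle+\alpha\|x-x^*\|^2$.

\begin{algorithm}\label{alg}\rm
(\cite[Algorithm 3.7]{CGRZ})

\textbf{Initialization}: Take any $x^0\in\R^n$, a constant $\mu\in(0,1)$ and
step sizes $\rho_k>0$ with $\rho_k\to0$ and $\sum_k\rho_k=\infty$.

\textbf{Iteration step}: For $k=0,1,2,\dots$,
\begin{enumerate}
\item[(1)] let $g^k:=\F(x^k)/\|\F(x^k)\|$, with $g^k:=0$ if $\F(x^k)=0$, and put
\[
z^k:=x^k-\rho_kg^k,\qquad H_k:=H(x^k,T(x^k));
\]
\item[(2)] pick any $\alpha_k\in[\mu,2-\mu]$ and put
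\[
x^{k+1}:=z^k+\alpha_k\bigl(P_{H_k}(z^k)-z^k\bigr).
\]
\end{enumerate}
\end{algorithm}

\begin{remark}\rm
If $U$ is quasi-nonexpansive, then $T:=(I+U)/2$ is a cutter with the same fixed
points, since $4\langle w-T(x),x-T(x)\rangle=\|U(x)-w\|^2-\|x-w\|^2\le0$ for
$w\in\Fix(U)$. Also $I-T=(I-U)/2$. Thus the setting covers every
quasi-nonexpansive $U$ for which $I-U$ is closed at $0$.
\end{remark}

\section{Convergence\label{sec:con}}

Throughout this section, $\{x^k\}_{k=0}^\infty$ is any sequence generated by
Algorithm \ref{alg}, and $r_k:=\dist(z^k,H_k)$. We start with the usual
estimate for a relaxed projection (cf.\ \cite[Lemma 4.1]{CGRZ}).

\begin{lemma}\label{lem:step}
For all $w\in S$ and $k\ge0$,
\begin{equation}
\begin{split}
\|x^{k+1}-w\|^2+\mu r_k^2&\le\|z^k-w\|^2\\
&=\|x^k-w\|^2-2\rho_k\langle g^k,x^k-w\rangle+\rho_k^2\|g^k\|^2.
\end{split}
\label{eq:step}
\end{equation}
\end{lemma}

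\begin{proof}
Let $v:=z^k-P_{H_k}(z^k)$, so that $\|v\|=r_k$. As $w\in H_k$, (\ref{eq:proj})
gives $\langle v,z^k-w\rangle\ge r_k^2$. Hence
\[
\|x^{k+1}-w\|^2=\|z^k-w-\alpha_kv\|^2\le\|z^k-w\|^2-\alpha_k(2-\alpha_k)r_k^2,
\]
and $\alpha_k(2-\alpha_k)\ge\mu(2-\mu)\ge\mu$. The equality in (\ref{eq:step})
is the expansion of a square.
\end{proof}

The next argument is Fukushima's (see \cite[Lemma 3]{F86} and
\cite[Lemma 4.2]{CGRZ}).

\begin{lemma}\label{lem:bdd}
Under Condition {\rm\ref{con:c}}, the sequence $\{x^k\}_{k=0}^\infty$ is
bounded.
\end{lemma}

\begin{proof}
Let $E$ lie in the ball of radius $R$ about $q$, and let $k$ be so large that
$\rho_k\le2\beta$. If $x^k\in E$, then $\|z^k-q\|\le R+2\beta$. If
$x^k\notin E$, then $\langle g^k,x^k-q\rangle\ge\beta\|g^k\|^2$, so
$\|z^k-q\|\le\|x^k-q\|$ by (\ref{eq:step}). Thus, for all large $k$,
\[
\|x^{k+1}-q\|\le\|z^k-q\|\le\max\{\|x^k-q\|,R+2\beta\},
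\]
and boundedness follows by induction.
\end{proof}

\begin{theorem}\label{thm}
{\rm(\cite[Theorem 4.5]{CGRZ})} Under Conditions
{\rm\ref{con:a}--\ref{con:d}}, the sequence $\{x^k\}_{k=0}^\infty$ converges to
the unique solution $x^*$ of {\rm VIP}$(\F,\Fix(T))$.
\end{theorem}

\begin{proof}
Put $a_k:=\|x^k-x^*\|^2$ and $t_k:=\rho_0+\dots+\rho_{k-1}$, and suppose that
$\limsup_ka_k>\delta>0$. Since $t_k\to\infty$, the sequence
$b_k:=t_k(a_k-\delta)$ is unbounded above. Hence the set
\[
K:=\{k\ge1\mid b_{k+1}>\max\{b_k,0\}\}
\]
is infinite. For $k\in K$ we have $a_{k+1}>\delta$ and
\[
0<b_{k+1}-b_k=t_k(a_{k+1}-a_k)+\rho_k(a_{k+1}-\delta),
\]
so that $a_k-a_{k+1}\le\rho_ka_{k+1}/t_k$. Inserting this in (\ref{eq:step})
with $w=x^*$ and dividing by $\rho_k$, we get
\begin{equation}
\frac{\mu r_k^2}{\rho_k}+2\langle g^k,x^k-x^*\rangle
\le\rho_k+\frac{a_{k+1}}{t_k}=:\eta_k\quad\text{for all }k\in K.
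\label{eq:key}
\end{equation}
By Lemma \ref{lem:bdd}, $\eta_k\to0$, and $x^k$ tends to some point $\bar x$
along an infinite subset of $K$. All limits below are taken along this subset.

The inner product in (\ref{eq:key}) is bounded, so $r_k^2=O(\rho_k)$. Since
$T(x^k)=P_{H_k}(x^k)$, it follows that
\begin{equation}
\|x^k-T(x^k)\|=\dist(x^k,H_k)\le\rho_k+r_k\to0.\label{eq:res}
\end{equation}
Thus $\bar x\in S$ by Condition \ref{con:d}, and then $\F(x^k)\to\F(\bar x)$ by
Condition \ref{con:a}. Now drop the first term of (\ref{eq:key}) and multiply
by $\|\F(x^k)\|$:
\[
2\langle\F(x^k),x^k-x^*\rangle\le\eta_k\|\F(x^k)\|\to0.
\]
Hence $\langle\F(\bar x),\bar x-x^*\rangle\le0$, and $\bar x=x^*$ by
(\ref{eq:pos}). But then $z^k\to x^*$, and (\ref{eq:step}) gives
$\delta<a_{k+1}\le\|z^k-x^*\|^2\to0$, a contradiction.
\end{proof}

\begin{remark}\label{rem:weak}\rm
Condition \ref{con:b} served only to provide a point $x^*\in S$ satisfying
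(\ref{eq:pos}). The same proof therefore gives $x^k\to x^*$ whenever such a
point exists and Conditions \ref{con:a}, \ref{con:c} and \ref{con:d} hold. For
other convergence results without strong monotonicity, see \cite{BI,YO}.
\end{remark}

\begin{remark}\rm
The argument also handles sequences of cutters, as considered in
\cite{GRZ15,GRZ17}. Let $S$ be nonempty, closed and convex, and let
$H_k:=H(x^k,T_k(x^k))$ for cutters $T_k$ with $S\subseteq\Fix(T_k)$. In place of
Condition \ref{con:d}, assume as in \cite[Theorem 3.1]{GRZ17} that for some
$s\ge1$ and along every subsequence,
\[
\sum_{i=k-s+1}^{k}\|x^i-T_i(x^i)\|\to0\quad\Longrightarrow\quad\dist(x^k,S)\to0.
\]
Restrict $K$ to the infinitely many $k\ge s$ with
$b_{k+1}>\max\{0,b_1,\dots,b_k\}$. For $j:=k-s+1$, the inequality $b_{k+1}>b_j$
gives $a_j-a_{k+1}\le(t_{k+1}-t_j)a_{k+1}/t_j\to0$. Summing (\ref{eq:step})
with $w=x^*$ from $j$ to $k$ yields $r_j^2+\dots+r_k^2\to0$ along $K$. The
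bound in (\ref{eq:res}) now gives $\bar x\in S$, and the rest of the proof is
unchanged.
\end{remark}

\section{An application\label{sec:app}}

Let $f_1,f_2:\R^n\to\R$ be convex, let $C\subseteq\R^n$ be closed and convex,
and suppose that $S:=\operatorname{Argmin}\{f_1\mid C\}$ is nonempty. The
hierarchical problem of \cite[Section 5]{CGRZ} is to minimize $f_2$ over $S$.
For $\lambda>0$, the proximal operator
\[
T(x):=\operatorname*{argmin}_{y\in C}
\Bigl(\lambda f_1(y)+\tfrac12\|y-x\|^2\Bigr)
\]
is firmly nonexpansive and has fixed point set $S$
\cite[Propositions 12.28 and 12.29]{BC}. It is thus a continuous cutter, and
Condition \ref{con:d} holds. By Remark \ref{rem:weak}, we do not need $f_2$ to
be strongly convex. For related results on other subgradient methods, see
\cite{HD,I16}.

\begin{corollary}\label{cor}
Let $f_2$ be strictly convex and continuously differentiable, with bounded
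sublevel sets. Then Algorithm {\rm\ref{alg}} with $\F:=\nabla f_2$ converges to
the unique minimizer $x^*$ of $f_2$ over $S$.
\end{corollary}

\begin{proof}
The minimizer exists by compactness and is unique by strict convexity.
Condition \ref{con:a} is clear, and (\ref{eq:pos}) follows from
$\langle\F(x),x-x^*\rangle\ge f_2(x)-f_2(x^*)$. Let $M$ be the maximum of $f_2$
on the closed unit ball about $x^*$, and let $E:=\{x\mid f_2(x)\le M\}$. For
$x\notin E$ and $\|u\|\le1$, convexity gives
\[
\langle\F(x),x-x^*-u\rangle\ge f_2(x)-f_2(x^*+u)>0.
\]
Hence $\langle\F(x),x-x^*\rangle\ge\|\F(x)\|$, which is Condition \ref{con:c}
with $q=x^*$ and $\beta=1$. Now apply Remark \ref{rem:weak}.
\end{proof}

\begin{example}\rm
Take $f_2:=\frac1p\|\cdot\|_p^p$ with $1<p<\infty$. By Corollary \ref{cor}, the
algorithm converges to the point of $S$ of least $p$-norm. The quadratic
regularization term added in \cite[Section 5]{CGRZ} for $p>2$ can therefore be
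omitted.
\end{example}

\section{Appendix}

For completeness, we recall the standard existence argument.\medskip

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Fix $w\in S$ and $R>\|\F(w)\|/\alpha$, and let
$C:=\{x\in S\mid\|x-w\|\le R\}$. By Brouwer's theorem, the continuous self-map
$x\mapsto P_C(x-\F(x))$ of the compact convex set $C$ has a fixed point $x^*$.
By (\ref{eq:proj}), this point solves VIP$(\F,C)$. In particular,
$\langle\F(x^*),x^*-w\rangle\le0$, so
\[
\alpha\|x^*-w\|^2\le\langle\F(x^*)-\F(w),x^*-w\rangle\le\|\F(w)\|\,\|x^*-w\|,
\]
and $\|x^*-w\|<R$. Thus, for each $x\in S$, the point $x^*+\tau(x-x^*)$ lies in
$C$ for small $\tau>0$, which gives $\langle\F(x^*),x-x^*\rangle\ge0$. If $y$
is another solution of VIP$(\F,S)$, then
$\alpha\|y-x^*\|^2\le\langle\F(y)-\F(x^*),y-x^*\rangle\le0$, so $y=x^*$.
\end{proof}

\end{document}
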